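# Finite Time Pinning Synchronization with a Single Repulsive Link: Every Open Set of Pinning Gains Can Occur

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly connected networks of scalar nodes under the distributed signum protocol with one pinned node, and ask which pinning gains give synchronization in finite time. If all links are attractive, every gain does. We prove that with exactly one repulsive link, and with control amplitudes that may differ from node to node, the set of successful gains can be any open subset of $(0,\infty)$. The number of nodes does not depend on the set. No other sets occur, and networks with rational data give exactly the effectively open sets. On the same networks the linear protocol converges for every pinning gain, and so does the signum protocol with equal amplitudes. As a consequence, there is one fixed network with a single repulsive link for which no algorithm decides whether a given integer gain synchronizes it.

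## 1. Introduction

A controller placed at one node can drive a network to a prescribed trajectory $s(t)$. With identity inner coupling, the model of [1] is
$$\dot x_i=f(x_i)+c\,y_i,\qquad y_i=\sum_{j=1}^m\tilde a_{ij}(x_j-s),\qquad i=1,\dots,m. \tag{1}$$
Here $A=(a_{ij})$ has zero row sums, and $\tilde A$ is obtained by subtracting the pinning gain $\varepsilon>0$ from $a_{11}$.

Convergence in (1) is only asymptotic. Using the finite time effect of discontinuous nonlinearities [3,4], Lu, Liu and Chen [2] proposed
$$\dot x_i=f_i(x_i)+c_{01}y_i+c_{02}\frac{y_i}{\|y_i\|_1}. \tag{2}$$
Their analysis on directed graphs uses a weighted 1-norm of $y$. It relies on $a_{ij}\ge0$ for $i\ne j$, and it admits every $\varepsilon>0$.

For scalar nodes the last term of (2) is a signum, and it dominates the others near the synchronous state. We therefore study
$$\dot x_i\in k_i\,\mathrm{Sgn}(y_i),\qquad y=\tilde Ax, \tag{3}$$
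where $x$ is now the synchronization error and $k_i>0$ is the control amplitude of node $i$. The other terms of (2) are restored in Section 6.

What happens to the choice of $\varepsilon$ when the sign condition fails on just one link? Existing results suggest a simple answer. For undirected linear consensus, one negative weight produces one threshold [5], and there are nonlinear versions of this result [6]. Synchronized regions of linear networks can be disconnected [7], but the Routh–Hurwitz conditions allow only finitely many intervals. For signum systems with coefficients of both signs, the standard conditions, such as diagonal stability, are sufficient ones [8–10].

In this paper we determine all the possible answers for (3) on strongly connected graphs.

- With no repulsive link, every $\varepsilon$ works, whatever the amplitudes.
- With one repulsive link and equal amplitudes, either every $\varepsilon$ works or none does.
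- With one repulsive link and unrestricted amplitudes, the sets of successful $\varepsilon$ are exactly the open subsets of $(0,\infty)$.

The third statement is the main result. The closest earlier work concerns undecidability of stability, for saturated linear systems [11], Skorokhod problems with a given initial state [12], polynomial vector fields [13,14] and signed Hawkes processes [15]. Here undecidability is a corollary of a description of all synchronization regions. Moreover, $-\tilde A$ violates the sign pattern of an M-matrix in only one off-diagonal entry.

## 2. Basic concepts and preliminaries

**Definition 1.** A *coupling matrix* is a real matrix $A$ with zero row sums. For $i\neq j$, the link from $j$ to $i$ is *attractive* if $a_{ij}>0$ and *repulsive* if $a_{ij}<0$. The matrix is *irreducible* if its links form a strongly connected graph. We put $\tilde A=A-\varepsilon e_1e_1^T$ and $K=\mathrm{diag}(k_i)$.

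Let $\mathrm{Sgn}(y)=\{\mathrm{sign}\,y\}$ for $y\ne0$ and $\mathrm{Sgn}(0)=[-1,1]$. A solution of (3) is an absolutely continuous function satisfying it almost everywhere. For nonsingular $\tilde A$ these are the Filippov solutions. Solutions exist for all $t\ge 0$. Locally uniform limits of solutions, or of approximate solutions with errors tending to zero, are solutions [16, §7]. If $x(t)$ is a solution, so is $\lambda x(t/\lambda)$ for $\lambda>0$.

Statements about derivatives hold almost everywhere. In this sense $\dot y=0$ on $\{y=0\}$, and $\frac{d}{dt}|y|=u\dot y$ for every $u\in\mathrm{Sgn}(y)$. We use the maximum norm and write $a_+=\max(a,0)$.

**Definition 2.** The *synchronization region* $\mathcal S(A,K)$ is the set of $\varepsilon>0$ for which every solution of (3) is zero from some time on.

**Definition 3.** A set in $\mathbb R$ or $\mathbb R^2$ is *effectively open* if it is the union of open rational intervals or rectangles that an algorithm can list.

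**Lemma 1.** *Let $\dot z\in e(t)-k\,\mathrm{Sgn}(z+d(t))$ with $|e|\le k'<k$. If $d$ is bounded, or tends to zero, as $t\to\infty$, then so does $z$. If $d\equiv0$, then $z$ vanishes after a finite time, and the only solution bounded on $\mathbb R$ is zero.*

**Proof.** Whenever $|z|>|d|$, the function $|z|$ decreases at rate at least $k-k'$. ∎

Put $L=(\|A\|+\varepsilon)(\|K\|+1)$. An *$M$-chain* is a sequence $x^0,\dots,x^{M^2}$ with $\|x^0\|=1$ and all $\|x^l\|\ge\frac12$, such that for each $l<M^2$ some $u\in[-1,1]^m$ satisfies
$$\|M(x^{l+1}-x^l)-Ku\|\le\tfrac1M,\qquad u_i=\mathrm{sign}(\tilde Ax^l)_i\ \text{ whenever }|(\tilde Ax^l)_i|>\tfrac LM .$$

**Lemma 2.** *The following are equivalent, and so each is equivalent to $\varepsilon\in\mathcal S(A,K)$.*

*(a) Every solution of (3) tends to zero.*

*(b) For some $M$ there is no $M$-chain.*

*(c) There are $\rho,C>0$ such that every solution of $\dot x\in K\,\mathrm{Sgn}(\tilde Ax)+d(t)$ with $\|d\|\le\rho$ satisfies $\|x(t)\|\le C\|x(0)\|$ and vanishes for $t\ge C\|x(0)\|$.*

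**Proof.** Suppose that $M$-chains exist for all $M$. Interpolate them linearly with time step $1/M$. A subsequence converges to a solution with $\|x(t)\|\ge\frac12$ for all $t$. Thus (a) implies (b).

Assume (b) and take $\rho=1/M$. A perturbed solution that started on the unit sphere and kept norm at least $\frac12$ on $[0,M]$ would give an $M$-chain by sampling. By scaling, every nonzero solution halves its norm within time $M\|x(0)\|$. Meanwhile its norm grows by a factor of at most $1+M(\|K\|+1)$. Iterating, it reaches zero by time $2M\|x(0)\|$. It cannot leave zero, because the growth bound applies from points of arbitrarily small nonzero norm. This gives (c), which clearly implies (a). ∎

## 3. Finite time synchronization regions

**Theorem 1.** *The set $\mathcal S(A,K)$ is open. If $A$ and $K$ are rational, it is effectively open.*

**Proof.** Let $E_M$ be the set of $\varepsilon>0$ that admit an $M$-chain. Chains are bounded and are defined by closed conditions, so $E_M$ is closed in $(0,\infty)$. By Lemma 2, $\mathcal S(A,K)$ is the union of the complements of the $E_M$. For rational data, Tarski's decision procedure for the real field tests whether a given rational interval misses $E_M$. ∎

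Part (a) of the next theorem is the argument of [2], with amplitudes included.

**Theorem 2.** *Let $A$ be irreducible.*

*(a) If there is no repulsive link, then $\mathcal S(A,K)=(0,\infty)$ for all $K$.*

*(b) Suppose that all repulsive links enter one node and that $K=kI$. Let $A_1$ be $A$ without its first row and column. Then $\mathcal S(A,K)$ is $(0,\infty)$ if $\det(-A_1)>0$, and is empty otherwise.*

**Proof.** Write $\dot x_i=k_iu_i$.

(a) Since $-\tilde A$ is a nonsingular M-matrix, there are $\varrho_i>0$ with $\sum_i\varrho_i\tilde a_{ij}\le-1$ for all $j$. We have $\frac d{dt}|y_i|\le\sum_j\tilde a_{ij}k_j|u_j|$. Hence $\sum_i\varrho_i|y_i|$ decreases at rate at least $\min_jk_j$ until it vanishes.

(b) Let $r$ be the exceptional node, and let primes denote the other coordinates. Write $y'=Bx'+bx_r$. By irreducibility, $-B$ is a nonsingular M-matrix. Eliminating $x'$ gives $y_r=\tau x_r+(\text{a linear form in }y')$, where
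$$-\tau\det(-B)=\det(-\tilde A)=\varepsilon\det(-A_1).$$
Because the amplitudes are equal, $|y_i|$ is nonincreasing for $i\ne r$.

Suppose $\tau<0$. By Lemma 1, $x_r$ is bounded, and hence so is $x$. A positive limit of $|y_i|$ would make $x_i$ unbounded, so $y'\to0$. Then $x_r\to0$, and Lemma 2 applies.

Suppose $\tau\ge0$. Put $\phi_r=1$ and $\phi'=-B^{-1}b\in[0,1]^{m-1}$. Then $x=k(1+t)\phi$ is a solution. ∎

The main theorem is the converse of Theorem 1.

**Theorem 3.** *There is an integer $m$ with the following property. For every open set $U\subset(0,\infty)$ there are an irreducible $m\times m$ coupling matrix $A$ with exactly one repulsive link, and amplitudes $k_i>0$, such that*
$$\mathcal S(A,K)=U .$$
*In addition:*

*(i) if $U$ is effectively open, then $A$ and $K$ can be taken rational;*

*(ii) for every $\varepsilon>0$, the matrix $\tilde A$ is Hurwitz and all solutions of (3) are bounded;*

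*(iii) for $\varepsilon\notin U$, some solution stays away from zero.*

By (ii) and Theorem 2(b), the same network with equal amplitudes synchronizes in finite time for every $\varepsilon$.

The proof occupies Sections 4 and 5. The repulsive link sustains an oscillation that serves as a clock. The same link carries the data of a computation that tests whether $\varepsilon\in U$. The amplitude of the clock never increases, and it stays constant only while that test has not succeeded.

## 4. A recurrence that tests the pinning gain

The gain will enter through $\theta=1/(1+\varepsilon)$, and the set $U$ through a number $\omega$.

**Lemma 3.** *There is an effectively open $\mathcal U\subset\mathbb R^2$ such that every open $O\subset(0,1)$ equals $\{\theta:(\theta,\omega)\in\mathcal U\}$ for some $\omega\in[0,1]$. If $O$ is effectively open, $\omega$ can be taken rational.*

**Proof.** Identify binary sequences with points of the middle-third Cantor set. For a finite word $w$, let $J_w$ be an open rational interval, computed from $w$, that meets the Cantor set exactly in the sequences beginning with $w$.

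Number the oracle machines that list rational intervals. Let $\mathcal U$ be the union of all $I\times J_{1^e0w}$ such that machine $e$ lists $I$ while reading only the prefix $w$ of its oracle. For $\omega=1^e0\alpha$, the section of $\mathcal U$ is the set listed by machine $e$ with oracle $\alpha$. Every open set arises in this way. An effectively open set arises with $\alpha=00\cdots$, and then $\omega$ is rational. ∎

**Lemma 4.** *There are finitely many pairwise disjoint compact rational polytopes $\Omega_e\subset[0,1]^{2+d}$ and rational affine maps $F_e:\Omega_e\to[0,1]^d$ with the following property. For $\theta,\omega\in[0,1]$, we have $(\theta,\omega)\notin\mathcal U$ if and only if some infinite sequence satisfies*
$$(\theta,\omega,\mathbf v^n)\in\Omega_{e_n},\qquad \mathbf v^{n+1}=F_{e_n}(\theta,\omega,\mathbf v^n). \tag{4}$$

**Proof.** A *program* is a finite directed graph whose edges carry operations on registers with values in $[0,1]$. A *run* follows edges whose operations are defined. It may start at any vertex with any register values.

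We use two kinds of operations, together with their inverses.

- For a symbol $a\in\{0,\dots,B-1\}$, *push* is the map $z\mapsto(z+2a)/(2B)$. Its inverse, *pop*, is defined on an interval, and these intervals are disjoint for different $a$. Such a register is a stack.
- For a carry $c\in\{0,1\}$, a *rotation* is the map $\phi\mapsto\phi+\theta-c$, defined when the result lies in $[0,1]$. Some carry is always possible, and the mean of $n$ successive carries is within $1/n$ of $\theta$. Another register does the same with $\omega$.

*The test.* Two stacks can simulate a Turing machine, so the following is a program. It starts with a marker $\#$ on its stacks and never reads below the markers. At stage $n=1,2,\dots$ it estimates $(\theta,\omega)$ within $1/n$ by rotations. It stops if the closed square of radius $1/n$ about the estimate lies in one of the first $n$ rectangles of $\mathcal U$.

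If $(\theta,\omega)\notin\mathcal U$, the test can always be continued. If $(\theta,\omega)\in\mathcal U$, there is $n_0$ such that the test, started in this way, cannot make $n_0$ steps, whatever the initial values of the rotation registers.

*Forcing a correct start.* Add a history stack $Z$, whose top symbol determines the current vertex of the test. The instruction STEP executes one edge of the test and pushes its name on $Z$. The instruction UNDO pops a name and applies the inverse operation. Add two stacks $X,Y$ and a stack of return addresses, and define the following procedure $R(X,Y)$.

1. Push $\#$ on $Y$ and on the stacks of the test. Push a start symbol on $Z$.
2. While $X$ has $1$ on top: call $R(Y,X)$; move a $1$ from $X$ to $Y$; STEP.
3. While $Y$ has $1$ on top: UNDO; move a $1$ from $Y$ to $X$; call $R(Y,X)$; check that $X$ has $1$ on top.
4. Pop the symbols pushed in line 1, and return.

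A loop ends when it meets $\#$. In any situation not provided for, the run is stuck.

The *argument* of a call is the number $n\le\infty$ of consecutive ones on top of its first stack. Its subcalls have finite arguments smaller than $n$. By induction, a call with finite argument that is not stuck performs $n$ steps of a correctly started test and returns with all registers restored. A call with infinite argument that is not stuck performs the test forever. So if $(\theta,\omega)\notin\mathcal U$, a call with infinite argument gives an infinite run.

Now let $(\theta,\omega)\in\mathcal U$, and suppose there is an infinite run. Every call made during it has argument less than $n_0$, and therefore returns. Consider an activation of $R$ that was already open at the start. The arguments of its calls increase in line 2 and decrease in line 3, so both loops end and it returns. Thus infinitely many such activations return, one after another.

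Let $a_j$ be the number of ones on top of the first stack of the $j$th activation when it returns. That stack is the second stack of the next activation. Whether the next one resumes in line 2 or in line 3, it finds a $1$ on its own first stack, and it eventually moves the $a_j$ ones there as well. Hence $a_{j+1}\ge a_j+1$. If $a_j\ge1$, it also makes a call with argument at least $a_j-1$, so $a_j\le n_0$. This is a contradiction.

*Removing choices.* Add a register holding the current vertex, and a stack whose top symbol names the next edge $e$. Let $\Omega_e$ be the set where that symbol is $e$, the vertex is the tail of $e$, and the operation of $e$ is defined. Let $F_e$ apply the operation, update the vertex and pop the symbol. The sequences (4) correspond to the infinite runs. ∎

**Remark 1.** The recursive restart is Hooper's idea [17], and running the computation backwards before returning follows [18]. We gave a proof because real parameters are needed here. The coding of stacks is as in [19], and the coding of a real number by carries is as in [20].

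Next we put (4) in the form
$$z_i^n=(I_i^n)_+,\qquad I_i^n=\sum_{j<i}\lambda_{ij}z_j^n+\sum_{j\ge i}\lambda_{ij}z_j^{n-1}+\gamma_i+\gamma_i'\theta,\qquad i=1,\dots,N. \tag{5}$$

**Lemma 5.** *There are an integer $N$, rationals $\lambda_{ij},\gamma_i'$, and rational affine functions $\gamma_i$ of $\omega$, such that the following hold for $\theta,\omega\in[0,1]$.*

*(a) If $(\theta,\omega)\notin\mathcal U$, there are $z^n\in[0,1]^N$, $n\ge-1$, that satisfy (5) and $z_N^n=0$ for $n\ge0$.*

*(b) Suppose that $z^n\in[0,6]^N$, $n\in\mathbb Z$, satisfy $z^n_N=0$, and that $z_i^n=(I_i^n)_+$ whenever $I_i^n\le1$. Then $(\theta,\omega)\notin\mathcal U$.*

**Proof.** Let $\varphi_e\ge0$ be the largest violation of the inequalities defining $\Omega_e$. For a large integer $L'$, put
$$\varphi=\min\{1,\min_e\varphi_e\},\qquad F=\min\{1,\ \max_e(F_e-L'\varphi_e)_+\},$$
the second formula being read coordinatewise. Then $\varphi$ vanishes exactly on $\bigcup\Omega_e$. Also $F=F_e$ on $\Omega_e$, because the polytopes are compact and disjoint.

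Since $\max(a,b)=a+(b-a)_+$, both functions are affine combinations of finitely many *hidden units*. Each hidden unit is the positive part of an affine function of $(\theta,\omega,\mathbf v)$ and of earlier hidden units. We include copies of the nonnegative inputs among them. Multiplying all hidden units by a small rational, we may assume that they are at most $1$ for $\mathbf v\in[0,6]^d$.

List the hidden units first, then $d$ units for $F$, and last a unit for $\varphi$. Let the hidden units read $\mathbf v$ from the previous values of the $d$ units. This is (5), and (a) follows from Lemma 4. In (b), induction on $i$ shows that $I_i^n\le1$ for all $i$. So (5) holds exactly, and we obtain a sequence (4). ∎

## 5. Networks with a single pinning controller and a single repulsive link

Fix an open set $U$, and take $\omega$ from Lemma 3 for $O=\{1/(1+\varepsilon):\varepsilon\in U\}$. Thus $\varepsilon\in U$ if and only if $(\theta,\omega)\in\mathcal U$.

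Put $T=3(11N+9)$. Let $\mathcal T$ be the space of continuous functions that are affine between consecutive integers and satisfy $g(t+T)=-g(t)$. Let $\Lambda\in\mathcal T$ be the triangle wave equal to $t-T/2$ on $[0,T]$.

### 5.1. The clock

Let $\eta(t)$ be any Lipschitz function with $|\dot\eta|\le\frac1{25}$. Consider
$$\dot\xi_1=u\in\mathrm{Sgn}\,p,\qquad \dot\xi_2=v\in\mathrm{Sgn}\,q,\qquad \dot\xi_3=w\in\mathrm{Sgn}\,r, \tag{6}$$
$$p=-\tfrac14\xi_1-\xi_2+\tfrac12\xi_3+\eta,\qquad q=\xi_1-\tfrac14\xi_2,\qquad r=\tfrac14\xi_1-\xi_2+6\eta .$$
The three forms vanish at $\xi=\pi_\xi:=(4,16,29)$, $\eta=\frac52$. Put $\xi^*(t)=(\Lambda(t),\Lambda(t-\frac38T),\Lambda(t))$.

**Lemma 6.** *There is a continuous function $W(p,q,r)$, positively homogeneous of degree one and positive off the origin, with these properties.*

*(a) $W$ is nonincreasing along the solutions of (6).*

*(b) If $W\equiv\frac{15}{32}T$ on $\mathbb R$, then after a time shift $\xi=\xi^*+h\pi_\xi$ for a constant $h$, and $\eta(nT)=\frac52h$ for all $n\in\mathbb Z$.*

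*(c) If $\eta(nT)=0$ for all $n\ge0$, then $\xi^*$ is a solution on $[0,\infty)$.*

**Proof.** We have
$$\dot p=-v-\tfrac14u+\tfrac12w+\dot\eta,\qquad \dot q=u-\tfrac14v,\qquad \dot r=-v+\tfrac14u+6\dot\eta .$$
Define
$$\psi=r-\tfrac{15}{17}p-\tfrac8{17}q,\qquad V=|q|+\tfrac65|p|-\tfrac15|r|,\qquad W=\max\{V,\tfrac12|\psi|\}.$$
With $\rho=|p|+|q|$ we have $|r-\psi|\le\rho$, and hence $V\ge\frac45\rho-\frac15|\psi|$. So $W$ is positive off the origin.

(a) Suppose $W=\frac12|\psi|>0$. Then $|\psi|\ge\frac87\rho$, so $r$ has the sign of $\psi$. Since $\dot\psi=-\frac{15}{34}w+\frac{87}{17}\dot\eta$, we get $\dot W<0$.

Suppose $W=V>\frac12|\psi|$. Then $\rho>0$. When $q\neq0$, the derivative $\dot p$ is bounded away from zero and has the sign of $-q$. When $p\ne0$, we have $|\dot q|\ge\frac34$. Hence $|u|=|v|=1$ almost everywhere. Using $\frac65\dot p-\frac15\dot r=-v+\frac14u+\frac35(w-u)$ and $|\dot r|\le\frac32$, we obtain
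$$\dot V=v\dot q+u\left(\tfrac65\dot p-\tfrac15\dot r\right)+\tfrac15(u-w)\dot r=-\tfrac35|w-u|+\tfrac15(u-w)\dot r\le-\tfrac3{10}|w-u| .$$

(b) If $W$ is a positive constant, the two cases above give $V\equiv W$ and $w=u$. In particular $pr\ge0$. At a zero of $p$ we have $q\ne0$, so $p$ changes sign there. Then $r=0$ at that time, and $|q|=W$.

Since $q$ is bounded, $p$ has zeros arbitrarily far in both time directions. After a zero with $q=-W$ we have $u=1$. The function $q$ rises with slope $\frac54$ to $0$, and then with slope $\frac34$ until the next zero of $p$, where $q=W$. This takes time $\frac45W+\frac43W=T$, of which $\frac45W=\frac38T$. The next half period is symmetric.

So after a shift, $\xi-\xi^*$ is constant. At $t=0$, both $\xi$ and $\xi^*$ give $q=-W$ and $6p-r=0$. These two forms do not involve $\eta$, and their common kernel is spanned by $\pi_\xi$. Thus $\xi=\xi^*+h\pi_\xi$, and $0=p(nT)=\eta(nT)-\frac52h$.

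(c) Along $\xi^*$, the function $q$ has the sign of $\dot\xi_2^*$. Also $p=p^*+\eta$ and $r=p^*+6\eta$, where $p^*=\frac14\Lambda(t)-\Lambda(t-\frac38T)$ has the sign of $\dot\Lambda$. Finally, $|p^*|\ge\frac34\mathrm{dist}(t,T\mathbb Z)>6|\eta|$ off $T\mathbb Z$. ∎

### 5.2. Timing signals from attractive links

With $\beta=1-2/T$ and $\zeta_0=\xi_1$, consider the chain
$$\dot\zeta_l\in\mathrm{Sgn}(\zeta_{l-1}-\beta\zeta_l),\qquad l=1,\dots,2T. \tag{7}$$

**Lemma 7.** *If $\zeta_0=\Lambda$, then $\zeta_l=\Lambda(t-l)$ is the only solution of (7) bounded on $\mathbb R$. For every $g\in\mathcal T$ there is a linear form $\Gamma[g]$ in $\zeta_1,\dots,\zeta_{2T}$, with nonnegative coefficients, that equals $g(t)$ on this solution. The form is rational if $g$ is rational at the integers.*

**Proof.** The function $\Lambda(t)-\beta\Lambda(t-1)$ vanishes at $t=1$ and $t=T+1$, and is positive in between. So the stated functions solve (7).

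Let $D$ be the difference between another bounded solution $\zeta_1$ and $\Lambda(t-1)$. By monotonicity of Sgn, $|D|$ is nonincreasing. If $D(t_0)>0$, then $D\ge D(t_0)$ for $t\le t_0$. Moreover $\dot D=-2$ whenever $0<\Lambda(t)-\beta\Lambda(t-1)<\beta D(t_0)$. This happens in every period, so $D$ is unbounded as $t\to-\infty$. The case $D(t_0)<0$ is symmetric, and induction on $l$ gives uniqueness.

The functions $\Lambda(t-l)$, $1\le l\le T$, have different corners, so they form a basis of the $T$-dimensional space $\mathcal T$. Negative coefficients are removed by using $-\Lambda(t-l)=\Lambda(t-l-T)$. ∎

### 5.3. Registers

We use one register $P$, and two registers $S_\alpha,Q_\alpha$ for each *cell* $\alpha$. The cells are the pairs $(i,j)$ with $1\le i,j\le N$, and two more cells $a$ and $o$. Their weights are
$$\kappa_{ij}=\lambda_{ij}\ \ (j<i),\qquad \kappa_{ij}=-\lambda_{ij}\ \ (j\ge i),\qquad \kappa_a=1,$$
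and $\kappa_o$ is chosen so that $\sum_\alpha\kappa_\alpha=0$. Each register $H$ obeys
$$\dot H\in k_H\,\mathrm{Sgn}(J_H+g_H-H)-\dot c_H, \tag{8}$$
with inputs
$$J_{S_\alpha}=P,\qquad J_{Q_\alpha}=S_\alpha,\qquad J_P=b+g_0+\theta g_1,\qquad b=\sum_\alpha\kappa_\alpha(Q_\alpha-S_\alpha).$$
The signals $g_H,c_H,g_0,g_1\in\mathcal T$ are determined by the following schedule.

Divide $[0,T]$ into slots of length 3. For $i=1,\dots,N$ in turn, *stage $i$* consists of:

1. one *load* slot for all $Q_\alpha$;
2. seven load slots for $P$;
3. one load slot for $S_{i1},\dots,S_{iN}$;
4. one *max* slot for $P$;
5. one load slot for $S_{1i},\dots,S_{Ni}$, and also for $S_a$ if $i=N$.

After stage $N$, repeat steps 1 and 2, and finish with one load slot for $S_a$ and $S_o$.

In step 4 of stage $i$ we set $g_0=\gamma_i$ and $g_1=\gamma_i'$. These two signals go linearly from and to zero in steps 3 and 5, and vanish elsewhere.

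For a register $H$, let $\chi=1$ before the midpoint of its first load slot and $\chi=-1$ afterwards. Outside the slots of $H$, put $g_H=\chi G_H$. In each of its slots, $g_H$ goes linearly to $0$ in the first third, stays at $0$ in the middle third, and goes linearly to $\chi G_H$ in the last third. Put $\dot c_H=0$ in the middle thirds of its load slots, and $\dot c_H=\chi k_H$ elsewhere. This determines $g_H,c_H\in\mathcal T$. All the $Q_\alpha$ have the same signals $g_Q,c_Q$.

The constants are
$$k_P=1,\qquad k_S=G_S=2(T+2),\qquad k_Q=G_Q=2k_S(T+2),\qquad G_P=2C_0+1,$$
$$C_0=2k_ST\sum_\alpha|\kappa_\alpha|+\max|g_0|+\max|g_1| .$$

**Lemma 8.** *(a) If $(\theta,\omega)\notin\mathcal U$, then (8) has a bounded solution on $[0,\infty)$ with $b(nT)=0$ for all $n\ge 0$.*

*(b) If (8) has a solution bounded on $\mathbb R$ with $b(nT)$ independent of $n$, then $(\theta,\omega)\notin\mathcal U$.*

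**Proof.** The functions $(-1)^nH(nT+t)$ satisfy the same equations on $[0,T]$ for all $n$. We call them *round $n$*. Put $e=J_H-H$.

In the middle third of a load slot, $\dot H\in k_H\mathrm{Sgn}(e)$. Elsewhere $\dot H\in k_H(\mathrm{Sgn}(e+g_H)-\chi)$, with $\chi g_H\ge0$. Therefore, at all times,
$$|\dot H|\le2k_H,\qquad e\dot H\ge0,\qquad \dot H=0\ \text{ if }|e|<|g_H| . \tag{9}$$
In particular, $H$ never overshoots a constant input.

We prove (b) first.

*Cells.* The input of a cell register has Lipschitz constant $L_H$, where $L_H=2$ for $S_\alpha$ and $L_H=2k_S$ for $Q_\alpha$. In both cases $k_H=G_H=L_H(T+2)$. By (9), $|e|$ grows at rate at most $L_H$. In the middle third of a load slot it decreases at rate at least $L_H(T+1)$ until it vanishes.

If $e\ne0$ at the end of such a third, then $|e|$ was larger by at least $L_H$ one round earlier. Iterating backwards contradicts boundedness. So $e=0$ at these times, and $|e|\le L_HT<G_H$ always. Thus $H$ is constant outside its slots, and a load slot with constant input sets $H=J_H$.

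*The register $P$.* It follows that $|J_P|\le C_0$. Also $|P|\le C_0$, since otherwise (9) and the load slots would make $P$ unbounded in the past. So $P$ too is constant outside its slots. Consequently, in every slot the active registers have constant inputs.

After step 1 we have $b=0$, so $J_P=0$ throughout step 2. That step reduces $|P|$ by at least $7$ or brings it to $0$. A max slot changes $P$ by at most $6$. By boundedness in the past, $P=0$ after every step 2.

In a max slot $\chi=-1$, so $P$ can only increase. It does so at rate $2$ in the middle third as long as $P<J_P$. Starting from $0$, it therefore ends in $[0,6]$, and it ends at $(J_P)_+$ if $J_P\le1$.

*The recurrence.* Let $z_i^n$ be the value of $P$ after step 4 of stage $i$ in round $n$. Step 5 and the following step 1 copy it into the cells $(l,i)$. So after step 1 of stage $i$ in round $n$,
$$S_{ij}=Q_{ij}=z_j^n\ \ (j<i),\qquad S_{ij}=Q_{ij}=-z_j^{n-1}\ \ (j\ge i).$$
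Step 3 sets these $S_{ij}$ to zero, while all other cells keep $Q_\alpha=S_\alpha$. Hence $J_P=I_i^n$ in step 4.

At the end of the round, $Q_a=z_N^n$ and $S_a=0$. The other cells contribute nothing to $b$, as the cell $o$ only ever holds zero. Thus $(-1)^nb((n+1)T)=z_N^n\ge0$. If $b(nT)$ is independent of $n$, every $z_N^n$ is zero, and Lemma 5(b) applies.

(a) Take the sequence of Lemma 5(a). Start with $S_{ij}=Q_{ij}=-z_j^{-1}$ for $j\ge i$, and with all other registers zero. In each slot, let the active registers solve (8) with their constant inputs, and keep the others fixed. The computation above shows inductively that the registers carry out (5) and stay in $[-1,1]$. So $|e|<G_H$ for every register, and the fixed registers also satisfy (8). Finally, $b(nT)=0$ because $z_N^n=0$. ∎

### 5.4. The network

Each node below moves with its amplitude times Sgn of its switching function. The coefficients are normalized at the end of this subsection.

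| Node | Switching function | Amplitude |
|---|---|---|
| $\xi_1$ | $\sigma-\frac14\xi_1$ | $1$ |
| $\xi_2$ | $\xi_1-\frac14\xi_2$ | $1$ |
| $\xi_3$ | $6\sigma+\frac14\xi_1+5\xi_2-3\xi_3$ | $1$ |
| $\zeta_l$ | $\zeta_{l-1}-\beta\zeta_l$ | $1$ |
| $\nu$ | $\Gamma_0-(1+\varepsilon)\nu$ | $\delta/5$ |
| $\hat P$ | $\mu^{-1}(\sigma+\xi_2)+\Gamma[g_P+c_P+g_0-\Lambda/(2\mu)]-\hat P$ | $1$ |
| $\hat S_\alpha$ | $\hat P+\Gamma[g_{S_\alpha}+c_{S_\alpha}-c_P]-\hat S_\alpha$ | $k_S$ |
| $\hat Q_\alpha$ | $Y_\alpha:=\hat S_\alpha+\Gamma_\alpha-\hat Q_\alpha$ | $k_Q$ |
| $\sigma'$ | $\ell_--\sigma'$ | $k_{\sigma'}$ |
| $\sigma$ | $\ell_+-\sigma'-\sigma$ | $k_\sigma$ |

Here $\Gamma_\alpha=\Gamma[g_Q+c_Q-c_{S_\alpha}]$. The forms $\ell_\pm$ have positive coefficients on all nodes other than $\sigma,\sigma'$, do not involve these two, and satisfy
$$\ell_+-\ell_-=\ell:=-\xi_2+\tfrac12\xi_3+\eta,\qquad \eta:=\tfrac52\nu-\mu\sum_\alpha\kappa_\alpha Y_\alpha . \tag{10}$$

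Define a positive vector $\pi$ by putting $\pi_\sigma=1$ and setting the other switching functions to zero, with $\varepsilon=0$, from the top of the table down. Its clock part is $\pi_\xi$, and $\pi_{\zeta_l}=4\beta^{-l}$. The remaining constants are chosen in the following order.

1. Choose $0<\delta\le\frac1{25}$ with $\frac25\delta\pi_{\zeta_l}\le\frac12$ and $\frac25\delta\,\Gamma_\alpha(\pi)\le1$ for all $l,\alpha$.
2. Choose $\mu>0$ so small that $\frac25\mu|\dot g_1|<\delta/5$, $\ \frac25\mu\,\Gamma[g_1](\pi)<1$, and $\mu\sum_\alpha|\kappa_\alpha|(k_S+k_Q+\Gamma_\alpha(\mathbf 1))\le\delta/2$.
3. Let $\Gamma_0$ be $\frac25\mu\Gamma[g_1]$ plus the positive multiple of $\zeta_1+\zeta_{T+1}$ that makes $\Gamma_0(\pi)=1$. The added term vanishes on the solution of Lemma 7.
4. Take $k_{\sigma'}$ larger than the greatest possible speed of $\ell_-$. Then take $k_\sigma$ larger than that of $\ell_+-\sigma'$.

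None of these choices depends on $\varepsilon$. They give $|\dot\eta|\le\delta$ whenever the nodes respect their amplitudes.

Since $\pi_\nu=1$ and $Y_\alpha(\pi)=0$, we have $\ell(\pi)=-16+\frac{29}2+\frac52=1$. So the switching function of $\sigma$ also vanishes at $\pi$.

Divide the state and the amplitude of each node by its entry of $\pi$, and number $\nu$ as node 1. The system becomes (3), with a matrix $A$ of zero row sums and pinning gain $\varepsilon$. The only repulsive link goes from $\sigma'$ to $\sigma$. Every node is reachable from $\sigma$ and has a link to $\sigma$, so $A$ is irreducible. The number of nodes depends only on $N$. All data can be chosen rational when $\omega$ is rational.

### 5.5. Proof of Theorem 3

We work in the coordinates of the table.

*Step 1. Every solution is bounded, and it tends to zero if $W$ does.*

By Lemma 1, the switching functions of $\sigma'$ and $\sigma$ vanish after a finite time. From then on $\sigma=\ell$, and $\xi$ obeys (6).

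Call a function *good* if it is bounded, and tends to zero in case $W\to0$. By Lemma 6(a), $p,q,r$ are good. Put $\tilde\xi=\xi-\frac25\eta\pi_\xi$ and $\tilde\zeta_l=\zeta_l-\frac25\eta\pi_{\zeta_l}$. The vector $(p,q,r)$ is an invertible linear function of $\tilde\xi$, so $\tilde\xi$ is good. Next,
$$\dot{\tilde\zeta}_l\in\mathrm{Sgn}(\tilde\zeta_{l-1}-\beta\tilde\zeta_l)-\tfrac25\pi_{\zeta_l}\dot\eta ,$$
so all $\tilde\zeta_l$ are good by Lemma 1.

The function $Z_\alpha=Y_\alpha-\Gamma_\alpha(\tilde\zeta)$ satisfies
$$\dot Z_\alpha\in\dot{\hat S}_\alpha+\tfrac25\Gamma_\alpha(\pi)\dot\eta-k_Q\,\mathrm{Sgn}(Z_\alpha+\Gamma_\alpha(\tilde\zeta)).$$
Since $k_S+1<k_Q$, Lemma 1 shows that $Z_\alpha$, and hence $Y_\alpha$, is good.

By (10), the switching function of $\nu$ equals
$$\Gamma_0(\tilde\zeta)-\tfrac25\mu\sum_\alpha\kappa_\alpha Y_\alpha-\varepsilon\nu .$$
As $\varepsilon>0$, the function $\nu$ is good. Hence so are $\eta,\xi,\zeta$ and $\sigma$. Lemma 1 then applies in turn to $\hat P$, $\hat S_\alpha$ and $\hat Q_\alpha$, and finally $\sigma'=\ell_-$ is good.

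*Step 2. If $\varepsilon\in U$, the network synchronizes in finite time.*

Suppose that some solution does not tend to zero. By Step 1, $W$ decreases to a positive limit. A sequence of time translates then converges to a solution bounded on $\mathbb R$, with $\sigma=\ell$ and $W$ constant. Rescale it so that $W=\frac{15}{32}T$.

By Lemmas 6(b) and 7, after a time shift,
$$\xi=\xi^*+h\pi_\xi,\qquad \zeta_l=\Lambda(t-l)+h\pi_{\zeta_l},\qquad \eta(nT)=\tfrac52h .$$
Each form $\Gamma[g]$ now equals $g(t)$ plus a constant, and $\Gamma_0=h+\frac25\mu g_1$. This signal is slower than $\nu$, so Lemma 1 gives $\nu=\theta(h+\frac25\mu g_1)$.

Define $H=\hat H-c_H-\mathrm{const}$ for $H=P,S_\alpha,Q_\alpha$. Once the constant for $P$ is fixed, choose the others so that the switching functions of $\hat S_\alpha$ and $\hat Q_\alpha$ become $P+g_{S_\alpha}-S_\alpha$ and $S_\alpha+g_Q-Q_\alpha$. Because $\sum_\alpha\kappa_\alpha=0$, we get $-\sum_\alpha\kappa_\alpha Y_\alpha=b$, whatever the constant for $P$. Hence
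$$\eta=\tfrac52\theta h+\mu(b+\theta g_1). \tag{11}$$
Also $\sigma+\xi_2=\frac12\Lambda+\eta+\frac{29}{2}h$. So the constant for $P$ can be chosen to make the switching function of $\hat P$ equal to $J_P+g_P-P$.

The registers thus form a solution of (8) bounded on $\mathbb R$. Since $g_1(nT)=0$, (11) shows that $b(nT)$ is independent of $n$. By Lemma 8(b), $\varepsilon\notin U$.

So for $\varepsilon\in U$ all solutions tend to zero, and Lemma 2 gives $\varepsilon\in\mathcal S(A,K)$.

*Step 3. If $\varepsilon\notin U$, it does not synchronize.*

Take the solution of Lemma 8(a), and put
$$\xi=\xi^*,\quad \zeta_l=\Lambda(t-l),\quad \nu=\tfrac25\mu\theta g_1,\quad \hat H=H+c_H,\quad \sigma'=\ell_-,\quad \sigma=\ell .$$
The identities of Step 2 hold with $h=0$ and all constants zero. So the equations of $\zeta_l,\nu,\hat H,\sigma'$ and $\sigma$ are satisfied. By (11), $\eta(nT)=0$, and Lemma 6(c) gives the clock equations. This solution stays away from zero, because $\xi^*$ is periodic and never vanishes.

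*Step 4. The Hurwitz property.*

Multiplying rows of $A$ other than the first by positive numbers does not change (3). Let $B$ be $A$ without node 1. Without $\sigma$ as well, the matrix is triangular with negative diagonal. The Schur complement of that block in $B$ is $-\frac52$: with $\nu=0$ and $\sigma=1$, the other rows give $\ell=-\frac32$. So $B$ becomes Hurwitz when the row of $\sigma$ is multiplied by a small positive number.

Now multiply all rows but the first by a large $D$. Then
$$\tilde A=\begin{pmatrix}-1-\varepsilon&\mathbf a^T\\-DB\mathbf 1&DB\end{pmatrix},\qquad \mathbf a^T\mathbf 1=1 .$$
An eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda\ge0$ would satisfy
$$\lambda+\varepsilon=-\lambda\,\mathbf a^T(\lambda I-DB)^{-1}\mathbf 1 .$$
On that half-plane, $|\mathbf a^T(\lambda I-DB)^{-1}\mathbf 1|=O(1/D)$ uniformly, while $|\lambda+\varepsilon|>|\lambda|$. So one large $D$ excludes such eigenvalues for all $\varepsilon>0$. Both multipliers can be rational. ∎

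**Remark 2.** Letting a rejected state of a simulated machine damp the motion is also used in [15]. Here the clock, the data and the damping all pass through the one scalar signal $\sigma$. Lemma 6 makes this possible: a slow signal sent through the clock loop cannot increase $W$.

## 6. Heterogeneous dynamic networks

We return to the scalar form of (2), with amplitudes:
$$\dot x_i\in f_i(x_i,t)+c_{01}y_i+c_{02}k_i\,\mathrm{Sgn}(y_i),\qquad y=\tilde A(x-s\mathbf 1),\qquad \dot s=f_0(s,t). \tag{12}$$
The functions $f_0,\dots,f_m$ are continuous and satisfy $|f_i|\le c$.

**Theorem 4.** *Let $A,K$ be given by Theorem 3 for an open set $U$. Fix $c,R>0$ and $c_{01}\ge0$.*

*(a) If $\varepsilon\in U$, then for all sufficiently large $c_{02}$ and all such $f_i$, every solution of (12) with initial error at most $R$ synchronizes in finite time.*

*(b) If $\varepsilon\notin U$, then for every $c_{02}>0$ there are such $f_i$ and a solution, with initial error at most $R$, that does not synchronize even asymptotically.*

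**Proof.** (a) Take $\rho,C$ from Lemma 2(c). In the time $c_{02}t$, and while the error is at most $2CR$, the error obeys (3) with a perturbation of size at most $(2c+2CRc_{01}\|\tilde A\|)/c_{02}$. For large $c_{02}$ this is at most $\rho$. The error then stays at most $CR$ and vanishes in finite time.

(b) Let $\bar x$ be the bounded solution of Theorem 3(iii). Put $x(t)=\lambda\bar x(c_{02}t/\lambda)$, $s=0$, $f_0=0$ and $f_i=-c_{01}(\tilde Ax(t))_i$. For small $\lambda>0$ all the bounds hold, and $x$ solves (12). ∎

## 7. Examples

In each example the network has rational data and one repulsive link, and its linear protocol converges for every $\varepsilon$.

**Example 1.** Take $U=\bigcup_{n\ge0}(2n,2n+1)$. As the pinning gain increases, finite time synchronization is gained and lost infinitely often. By the Tarski–Seidenberg theorem, no finite system of polynomial inequalities in $(A,K,\varepsilon)$ is necessary and sufficient for synchronization of these networks. This remains true with finitely many quantified auxiliary variables, as in linear matrix inequalities.

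**Example 2.** Let $U$ be the complement in $(0,\infty)$ of the middle-third Cantor set placed in $[1,2]$. The network fails to synchronize exactly on this Cantor set.

**Example 3.** Let $U$ be the union of the intervals $(n-\frac13,n+\frac13)$ over those $n\ge1$ for which the $n$th Turing machine halts on empty input. This gives one fixed network for which it is undecidable whether a given integer pinning gain yields finite time synchronization.

**Remark 3.** The integer $m$ is large, and we have not tried to minimize it. Unequal amplitudes are necessary, by Theorem 2(b). The results concern scalar nodes, and hence also vector nodes with the signum applied to each coordinate. They do not cover the normalization $y_i/\|y_i\|_1$ in higher node dimension, or the continuous protocol of [2].
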